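# Stochastic feasible direction methods for Lipschitz problems with errors of unknown size

Claude

*Autonomous unpublished manuscript*

A stochastic feasible direction method is given for minimizing a Lipschitz function on a compact set defined by exactly known Lipschitz inequalities. The objective is observed through noisy values or gradients of approximations which converge to it uniformly, at an unknown and arbitrarily slow rate. Bounds for the Lipschitz constants and for the second moments are assumed known. With probability one the objective values converge and every accumulation point is a Fritz John point. No condition on the critical values, no constraint qualification and no convergence of gradients is needed. A finite-time bound shows how large an error is compatible with a given accuracy. In high dimension this error is the largest possible, up to a logarithmic factor, for methods of polynomial cost which serve all accuracies at once.

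## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min_{x\in X}F(x),\qquad X=\{x\in R^n:\ g_i(x)\le 0,\ i=1,\dots,m\}.$$

The set $X$ is compact, a point $x^0\in X$ is given, and $F,g_1,\dots,g_m$ are Lipschitz on a bounded open set $\mathscr X\supset X$. The constraints can be evaluated exactly. The $k$-th observation of the objective is a noisy gradient, or a noisy difference of two values, of a function $F_k$ with $\sup|F_k-F|\le\alpha_k$.

Ruszczyński [18, Theorem 2] proved for a class of stochastic feasible direction methods that, with probability one, the objective values converge and all accumulation points lie in a solution set $X^*$. Besides $\alpha_k\to0$, his assumptions include the following:

1. The set $F(X^*)$ is at most countable.
2. The functions $F_k$ are smooth, and their curvature and their changes with $k$ obey bounds tied to the step sizes.
3. Near any point outside $X^*$, the gradients $\nabla F_k$ yield descent directions uniformly in large $k$. In his examples this holds because $\nabla F_k$ approaches the generalized gradient of $F$.
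4. The constraints are continuously differentiable.

Conditions 2 and 3 can be arranged when the user builds $F_k$ by smoothing $F$. They may fail when $F_k$ is an average over dependent data, or comes from an inner problem solved inexactly. For instance, let $F(x)=x$ on $[-\frac12,\frac12]$ and $F_k(x)=\operatorname{sign}(x)\max(|x|-\alpha_k,0)$. A method which looks only within a prescribed distance $p_k\to0$ of the origin sees a constant function if $\alpha_k=2p_k$, although the origin is not stationary.

Our aim is to remove all four conditions, with $X^*$ the set of Fritz John points. The method is a new one and works at many scales together. It needs bounds for the Lipschitz constants and second moments, but no information about $\alpha_k$. If gradients are observed, we also require $\mathscr X$ to be convex. With the normalization of §2 and the noise assumptions of §3, the results are as follows.

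* If $\alpha_k\to0$ with probability one, both conclusions of [18] hold (Theorem 2).
* After $N$ observations the current point is, with high probability, $(\delta,\varepsilon)$-stationary simultaneously for all pairs such that
$$N\gtrsim \nu\,\delta^{-1}\varepsilon^{-3}\log^5N\qquad\text{and}\qquad a\lesssim \delta\varepsilon^2/\sqrt n .$$
Here $a$ bounds the errors in the last completed stage, $\nu=1$ for gradients and $\nu=n$ for values (Theorem 1).
* If $n\gtrsim\varepsilon^{-2}\log N$, no method which reaches the accuracy $(\varepsilon\delta,\varepsilon)$ from $N$ exact observations can relax the second inequality by more than a factor $O(\sqrt{\log N})$ (Theorem 3).

The qualitative statement alone could also be reached by a global search of $X$, at a cost exponential in $n$. Here it comes with a cost at most linear in $n$.

Later almost sure results for nonsmooth problems [6], [19] rely on a chain rule, a condition of Sard type and consistent subgradient estimates. Finite-time analysis, based on [8] and begun in [21], gives the orders $\delta^{-1}\varepsilon^{-3}$ for stochastic gradients [5] and $n\delta^{-1}\varepsilon^{-3}$ for values [12]. These bounds were extended to convex feasible sets in [3], and Lipschitz constraints with exact information were treated in [10]. These finite-time results assume unbiased observations and a prescribed accuracy. We obtain the same orders, up to logarithms, without either assumption.

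Uniform errors were studied for convex objectives in [17], where the quantity $\varepsilon^2/\sqrt n$ already appears, and for smooth objectives in [11]. In both papers the method is tuned to a target accuracy. The nonsmooth method of [2] works with given error bounds. Convergence of generalized gradients of sample averages, which we avoid, needs additional hypotheses [20].

Several of our tools are borrowed. Seeking a point which cannot be improved at any scale is the idea of implicit filtering [7]. Directions are found by online gradient descent as in [5], combined with the switching rule of [16]. The rule for discarding scales is in the spirit of Lepski [14].

In §2 we define approximate stationarity, and in §3 we state the assumptions and the algorithm. The auxiliary procedures are analysed in §4 and the whole method in §5. Examples of observations are given in §6 and lower bounds in §7.

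The norm is Euclidean, $U_\delta(V)$ is the closed $\delta$-neighborhood of a point or a set $V$, and $\Pi_Z$ is the projection on a convex set $Z$. The letter $C$ stands for absolute constants, and "wp 1" means "with probability one". Numerical constants have not been optimized.

## 2. Preliminaries

Put $g=\max_i g_i$. After rescaling we assume that $\operatorname{diam}X\le1$ and that $F$ and $g$ are 1-Lipschitz on $\mathscr X$. We fix $r\in(0,1]$ such that $U_r(X)\subset\mathscr X$. By $\partial$ we denote Clarke's generalized gradient [4].

A point $x\in X$ is *stationary* if there are $u_0,\dots,u_m\ge0$ with sum 1 such that

$$0\in u_0\partial F(x)+\sum_{i=1}^m u_i\partial g_i(x),\qquad u_ig_i(x)=0\quad(i=1,\dots,m).$$

Let $x\in X$ and $0\le\delta\le r$. We denote by $M_\delta(x)$ the convex hull of the sets $\partial F(y)$, $y\in U_\delta(x)$, together with the sets $\partial g(y)$, $y\in U_\delta(x)$, if $g$ vanishes somewhere in $U_\delta(x)$. This set is compact and increases with $\delta$. In the manner of [8], [10], we call $x$ *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,M_\delta(x))\le\varepsilon$.

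**PROPOSITION 1.**

(a) *A point $x\in X$ is not $(\delta,\varepsilon)$-stationary if and only if some unit vector $v$ satisfies $\langle\xi,v\rangle<-\varepsilon$ for all $\xi\in M_\delta(x)$.*

(b) *Suppose that for all $\delta\in(0,r]$ and $\varepsilon>0$ the points $x^j$ are $(\delta,\varepsilon)$-stationary for large $j$. Then every accumulation point $\bar x$ of $\{x^j\}$ is stationary.*

Proof. Part (a) is the separation theorem. In (b), fix $\varepsilon>0$. By upper semicontinuity, $M_{2\delta}(\bar x)\subset U_\varepsilon(M_0(\bar x))$ for some $\delta>0$. If $\|x^j-\bar x\|\le\delta$, then $M_\delta(x^j)\subset M_{2\delta}(\bar x)$. Hence $\operatorname{dist}(0,M_0(\bar x))\le2\varepsilon$, and so $0\in M_0(\bar x)$. Finally, $\partial g(\bar x)$ lies in the convex hull of the sets $\partial g_i(\bar x)$ with $g_i(\bar x)=g(\bar x)$ [4]. ■

Throughout, $u$ is uniformly distributed on the unit sphere and $\bar u$ in the unit ball. We write $\varphi^{[p]}(z)=E\varphi(z+p\bar u)$.

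**PROPOSITION 2.** *Let $\varphi$ be $\Lambda$-Lipschitz on a neighborhood of $U_p(z)$.*

(a) *We have $|\varphi^{[p]}(z)-\varphi(z)|\le\Lambda p$. The function $\varphi^{[p]}$ is continuously differentiable near $z$, and*
$$\nabla\varphi^{[p]}(z)=E\nabla\varphi(z+p\bar u)=\frac n{2p}E\big[(\varphi(z+pu)-\varphi(z-pu))u\big].$$

(b) $E(\varphi(z+pu)-\varphi(z-pu))^2\le8\Lambda^2p^2/n$.

(c) *If $b$ is measurable and $|b|\le\beta$, then $\|E\,b(u)u\|\le\beta/\sqrt n$.*

Proof. For (a) see [18, §6]. Part (b) is obvious for $n=1$. For $n\ge2$, the Poincaré inequality on the sphere bounds the variance of a $K$-Lipschitz function by $K^2/(n-1)$. The function in (b) is odd and $2\Lambda p$-Lipschitz, which gives the claim (cf. [12]). Part (c) follows from $E\langle u,v\rangle^2=1/n$ for unit vectors $v$. ■

## 3. The feasible direction algorithm

Let $\mathscr F_k$ be the $\sigma$-field of the past at the $k$-th observation. The random numbers used to choose the points of this observation are independent of $\mathscr F_k$. Together with $\mathscr F_k$ they generate $\mathscr G_k$.

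We assume that there are $\mathscr F_k$-measurable variables $\alpha_k\in[0,\infty]$ and $\mathscr F_k$-measurable Lipschitz functions $F_k$ such that

$$\sup_{\mathscr X}|F_k-F|\le\alpha_k. \tag{3.1}$$

All observations are of one of the following two kinds. The stated conditions on them are required only on the event $\{\alpha_k<\infty\}$.

**(V)** *Values.* For two points $y,y'\in\mathscr X$ we observe $f_k(y)-f_k(y')+e_k$. The random function $f_k$ is conditionally independent of $\mathscr G_k$ given $\mathscr F_k$, it has a Lipschitz constant $\Lambda_k$, and
$$E\{f_k(\cdot)\mid\mathscr F_k\}=F_k(\cdot),\qquad E\{\Lambda_k^2\mid\mathscr F_k\}\le1,\qquad E\{e_k^2\mid\mathscr G_k\}\le\alpha_k^2 .$$
Values of $g$ are available. We put $\nu=n$.

**(G)** *Gradients.* At a point $y\in\mathscr X$, drawn from a density, we observe a vector $\zeta^k$ with
$$\|E\{\zeta^k\mid\mathscr G_k\}-\nabla F_k(y)\|\le\alpha_k,\qquad E\{\|\zeta^k\|^2\mid\mathscr G_k\}\le1 .$$
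The set $\mathscr X$ is convex, and values and gradients of $g$ are available. We put $\nu=1$.

The algorithm never uses $\alpha_k$. It is built from three procedures, two of which depend on a positive integer $q$.

**Gradient estimate at $z$ with radius $p$.** In case (V), observe the difference $Y$ at the points $z\pm pu$ and put $\xi=\frac n{2p}Yu$. In case (G), let $\xi$ be the observation at $z+p\bar u$. An estimate for $g$ is formed in the same way from exact data.

**Comparison of $y,y'\in X$ with accuracy $\eta$.** In case (V), a sample is an observation at $y,y'$. In case (G), it is $\langle\zeta,y-y'\rangle$, where $\zeta$ is observed at
$$y'+s(y-y')+\min(r,\eta/16)\,\bar u$$
and $s$ is uniform in $[0,1]$. Form $8q+1$ averages, each of $1+\lfloor64\|y-y'\|^2/\eta^2\rfloor$ new samples. Their median is the estimate of $F(y)-F(y')$, as in [15].

**Direction-finding procedure $D(x,\delta,\varepsilon)$.** Here $x\in X$, $\delta\le r$ and $\delta,\varepsilon\in\{1,\frac12,\frac14,\dots\}$. Put

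$$R=\frac\delta2,\qquad p=\frac{\varepsilon\delta}{32},\qquad T=\frac{2^{15}\nu}{\varepsilon^2},\qquad \tau=\frac R{\sqrt{5\nu T}} .$$

Let $\Gamma=\{\varepsilon/4,\varepsilon/2,\dots,1\}$, and let $I=3+\log_2(1/\varepsilon)$ be the number of its elements. A *trial* consists of three steps.

1. Put $d^1=0$. For $t=1,\dots,T$ draw $s_t$ uniformly from $[0,1]$ and form a gradient estimate $\xi^t$ at $x+s_td^t$ with radius $p$. If $x+d^t\in X$, estimate the gradient of $F$ and put $c^t=d^t$. Otherwise estimate the gradient of $g$ and put $c^t=0$. Then set
$$d^{t+1}=\Pi_{U_R(0)}(d^t-\tau\xi^t). \tag{3.2}$$
2. For each $\gamma\in\Gamma$ draw $8I\gamma/\varepsilon$ indices independently and uniformly from $\{1,\dots,T\}$.
3. For each $\gamma$ and each index $t$ drawn for it, compare $x$ and $x+c^t$ with accuracy $\gamma R/4$. If the estimate of $F(x)-F(x+c^t)$ is at least $3\gamma R/4$, stop and return the direction $d=c^t$.

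The procedure *fails* if $q$ successive trials return nothing. A returned direction always satisfies $x+d\in X$.

**Basic algorithm.** Stage $j=1,2,\dots$ produces $x^j$. It uses $q=4j+20$ and the set of scales

$$\Sigma_j=\{(\delta,\varepsilon):\ \delta,\varepsilon\in\{1,\tfrac12,\tfrac14,\dots\},\ \delta\le r,\ \delta\varepsilon^3\ge2^{-j}\}.$$

First compare each of $x^0,\dots,x^{j-1}$ with $x^0$, with accuracy $1/j$, and let $w$ be the point with the lowest estimate. Then, for the thresholds $\kappa=2^{-j},2^{1-j},\dots,1$ in turn, make the following *run*.

(R1) Put $x=w$ and $S=0$.

(R2) Apply $D(x,\delta,\varepsilon)$ to the pairs in $\Sigma_j$ with $\varepsilon\delta\ge\kappa$, in order of decreasing $\varepsilon$, until a direction $d$ is returned. If none is returned, go to (R4).

(R3) Replace $x$ by $x+d$ and $S$ by $S+\varepsilon\delta$. If $S>16$, abandon the run. Otherwise repeat (R2) from the first pair.

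(R4) Compare $x$ and $w$ with accuracy $\eta=\max(1/j,\kappa)$. If the estimate of $F(x)-F(w)$ is at most $\eta$, put $x^j=x$ and end the stage. Otherwise abandon the run.

If all runs are abandoned, put $x^j=w$. All iterates are feasible, whatever the observations are.

The thresholds protect the method from scales below the error level. At such scales it may be shown false improvements indefinitely. But $F$ varies by at most 1 on $X$, so a large value of $S$ reveals that this has happened, and the finest scales are discarded. We shall see that, with high probability, no reliable scale is lost in this way.

## 4. Properties of the auxiliary procedures

In this section we suppose that $\alpha_k\le a$ for all observations, where $a\ge0$ is a constant. Probabilities and expectations are conditional on the past and on the input of the procedure.

**LEMMA 1.** *Let $\sqrt n\,a\le p\le\frac12$ and $U_p(z)\subset\mathscr X$. A gradient estimate for $\varphi=F$ or $\varphi=g$ satisfies*

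$$\|E\xi-\nabla\varphi^{[p]}(z)\|\le\frac{3\sqrt n\,a}{2p},\qquad E\|\xi\|^2\le5\nu .$$

Proof. It suffices to treat $F$, since the data for $g$ are exact. In case (V) the mean of $Y$, given $u$, differs from $F(z+pu)-F(z-pu)$ by at most $3a$. Proposition 2(a),(c) gives the first inequality. Proposition 2(b), applied to $f_k$, gives
$$E\|\xi\|^2\le\frac{n^2}{4p^2}\Big(\frac{16p^2}n+2a^2\Big)\le5n .$$

In case (G) we have $\|E\xi-\nabla F_k^{[p]}(z)\|\le a\le\sqrt n\,a/(2p)$. Moreover, (3.1) and Proposition 2(a),(c) yield $\|\nabla F_k^{[p]}(z)-\nabla F^{[p]}(z)\|\le\sqrt n\,a/p$. The bound on the second moment is part of (G). ■

We call a comparison with accuracy $\eta$ *correct* if its error is at most $\max(\eta,8a)$.

**LEMMA 2.** *A comparison is correct with probability at least $1-e^{-q}$.*

Proof. Put $\eta'=\max(\eta,8a)$. In case (V) the conditional mean of a sample is within $3a$ of $F(y)-F(y')$. In case (G) it is within $a$ of $F_k^{[p']}(y)-F_k^{[p']}(y')$, where $p'=\min(r,\eta/16)$, and hence within $3a+\eta/8$ of $F(y)-F(y')$. In both cases the bias is at most $\eta'/2$.

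The conditional second moment of a sample is at most $2\|y-y'\|^2+2a^2$. The centred samples are martingale differences, so their average has variance at most $\eta^2/32+2a^2\le\eta'^2/16$. By Chebyshev's inequality, each average has error greater than $\eta'$ with conditional probability at most $1/4$.

The median can be wrong only if at least half of the averages are wrong. By the Azuma–Hoeffding inequality this has probability at most $e^{-(8q+1)/8}$. ■

**LEMMA 3.**

(a) *Let $\varepsilon\delta\ge2^8a$. If all comparisons in $D(x,\delta,\varepsilon)$ are correct and a direction $d$ is returned, then $F(x+d)\le F(x)-\varepsilon\delta/16$.*

(b) *Let $\delta\varepsilon^2\ge2^{10}\sqrt n\,a$, and let $x$ not be $(\delta,\varepsilon)$-stationary. The probability that $D(x,\delta,\varepsilon)$ fails while all its comparisons are correct is at most $2^{-q}$.*

Proof. In both parts $\gamma R/4\ge\varepsilon\delta/32\ge8a$, so a correct comparison has error at most $\gamma R/4$. An accepted direction therefore lowers $F$ by at least $\gamma R/2\ge\varepsilon\delta/16$. This proves (a).

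For (b), take $v$ from Proposition 1(a) and consider one trial. Put

$$\Delta_t=F(x)-F(x+c^t),\qquad Z_t=\langle\xi^t,d^t-Rv\rangle ,$$

and let $\bar Z_t$ be the conditional mean of $Z_t$ before $s_t$ is drawn. Let $\varphi$ be the function used at step $t$.

If $\varphi=g$, then $g(x)\le0<g(x+d^t)$, so $g$ vanishes somewhere in $U_\delta(x)$. Since $R+p<\delta$, Proposition 2(a) shows that for either choice of $\varphi$ we have $\nabla\varphi^{[p]}(x+sd^t)\in M_\delta(x)$ for all $s\in[0,1]$. For either choice we also have $\varphi(x+d^t)-\varphi(x)\ge-\Delta_t$. Next, $\sqrt n\,a/p\le\varepsilon/32$ and $\|d^t-Rv\|\le2R$. Applying Lemma 1 and integrating over $s_t$, we obtain

$$\begin{aligned}\bar Z_t&\ge\varphi^{[p]}(x+d^t)-\varphi^{[p]}(x)+\varepsilon R-\tfrac3{32}\varepsilon R\\&\ge-\Delta_t-2p+\tfrac{29}{32}\varepsilon R\ \ge\ -\Delta_t+\tfrac34\varepsilon R .\end{aligned} \tag{4.1}$$

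On the other hand, (3.2) gives
$$\|d^{t+1}-Rv\|^2\le\|d^t-Rv\|^2-2\tau Z_t+\tau^2\|\xi^t\|^2,$$
and therefore
$$\sum_{t=1}^T Z_t\le\frac{R^2}{2\tau}+\frac\tau2\sum_{t=1}^T\|\xi^t\|^2 .$$

Put $B=R\sqrt{5\nu T}$. By Lemma 1 and Markov's inequality, the right side is at most $B/2+8B$ with probability at least $15/16$. The martingale sum $\sum_t(\bar Z_t-Z_t)$ has variance at most $4B^2$, so it is at most $8B$ with probability at least $15/16$. Since $17B\le\varepsilon RT/4$, it follows from (4.1) that with probability at least $7/8$

$$\frac1T\sum_{t=1}^T\Delta_t\ge\frac{\varepsilon R}2 . \tag{4.2}$$

We locate a good index by Levin's sampling device (see [9]). Let $\pi(\gamma)$ be the fraction of indices with $\Delta_t\ge\gamma R$. As $\Delta_t\le R$, we have

$$\frac{\Delta_t}R\le\frac\varepsilon4+\sum_{\gamma\in\Gamma}\gamma\,\mathbf 1\{\Delta_t\ge\gamma R\}.$$

Thus (4.2) implies that $\pi(\gamma)\ge\varepsilon/(4I\gamma)$ for some $\gamma\in\Gamma$. With probability at least $1-e^{-2}$, an index with $\Delta_t\ge\gamma R$ is drawn for this $\gamma$. If the comparisons are correct, the trial then returns a direction.

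So each trial misses all such indices with conditional probability at most $1/8+e^{-2}<1/2$. A failure with correct comparisons requires $q$ successive misses. ■

## 5. Convergence of the basic algorithm

We begin with a bound on the work, which holds for arbitrary observations.

**LEMMA 4.** *The sum of $\varepsilon^{-2}$ over all calls of $D$ in stage $j$ is at most $W_j=36(j+1)^22^j$. Stages $1,\dots,j$ use at most $C\nu j^52^j$ observations and evaluations of $g$ or $\nabla g$.*

Proof. Each $\varepsilon$ occurs in $\Sigma_j$ with at most $j+1$ values of $\delta$. An execution of (R2) which ends at the pair $(\delta,\varepsilon)$ therefore contributes at most

$$2(j+1)\varepsilon^{-2}\le2(j+1)2^j\varepsilon\delta .$$

In one run, the products $\varepsilon\delta$ of the successful executions sum to at most 17. There is at most one unsuccessful execution, and for it $\varepsilon\delta\le1$. There are at most $j+1$ runs, which gives $W_j$.

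A trial uses $T$ gradient estimates and at most
$$\sum_{\gamma\in\Gamma}\frac{8I\gamma}\varepsilon(8q+1)\Big(1+\frac{1024}{\gamma^2}\Big)\le \frac{CIq}{\varepsilon^2}$$
further observations. Since $I\le j+3$, a call of $D$ costs at most $C\nu j^3\varepsilon^{-2}$. Outside $D$ there are at most $2j+1$ comparisons, each of cost at most $Cj^3$. Summation over the stages completes the proof. ■

**THEOREM 1.** *Let (P) be normalized as in §2, and let (3.1) and either (V) or (G) hold. For every $j\ge1$ and $a\ge0$, the following implication holds with probability at least $1-2^{-j}$. If $\alpha_k\le a$ for all observations of stage $j$, then*

(a) *$x^j$ is $(\delta,\varepsilon)$-stationary for all $\delta\in(0,r]$ and $\varepsilon\in(0,1]$ such that*
$$\delta\varepsilon^3\ge2^{4-j}\qquad\text{and}\qquad\delta\varepsilon^2\ge2^{13}\sqrt n\,a; \tag{5.1}$$

(b) $F(x^j)\le\min_{i<j}F(x^i)+4\max(1/j,\,2^9a)$.

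Proof. If $a>2^{-8}$, then (a) is void and (b) is trivial. Let $a\le2^{-8}$.

Modify the observations of stage $j$ so that they are exact from the first $k$ with $\alpha_k>a$ onwards. Since $\alpha_k$ is $\mathscr F_k$-measurable, the modified observations satisfy the assumptions of §4. Nothing changes on the event that $\alpha_k\le a$ throughout the stage. It is therefore enough to prove that (a) and (b) hold with the stated probability for the modified stage.

A trial contains at most $16I/\varepsilon$ comparisons. By Lemma 4, the stage contains at most $W_j$ calls of $D$ and at most $16(j+3)qW_j+2j+1$ comparisons. For $q=4j+20$ we have

$$\big(16(j+3)qW_j+2j+1\big)e^{-q}+W_j2^{-q}\le2^{-j}.$$

By Lemmas 2 and 3(b), the following two statements hold with probability at least $1-2^{-j}$:

(i) all comparisons are correct;

(ii) whenever $D(x,\delta,\varepsilon)$ fails for a pair with $\delta\varepsilon^2\ge2^{10}\sqrt n\,a$, the point $x$ is $(\delta,\varepsilon)$-stationary.

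Assume (i) and (ii). Let $\kappa^*$ be the smallest threshold with $\kappa^*\ge2^8a$, and suppose that its run is reached. By Lemma 3(a), $F(x)\le F(w)-S/16$ throughout this run. Hence $S\le16$, and the run arrives at (R4) with $F(x)\le F(w)$. There $\eta\ge8a$, so the test is passed. Consequently, the stage ends at (R4) in a run whose threshold satisfies

$$\kappa\le\kappa^*\le\max(2^{-j},2^9a). \tag{5.2}$$

Let $(\delta,\varepsilon)$ satisfy (5.1), and round both numbers down to powers of two, $\delta'$ and $\varepsilon'$. Then $(\delta',\varepsilon')\in\Sigma_j$ and $\delta'\varepsilon'^2\ge2^{10}\sqrt n\,a$. In particular,
$$\varepsilon'\delta'\ge\max(2^{-j},2^{10}a)\ge\kappa .$$
So $D(x^j,\delta',\varepsilon')$ was called in the last execution of (R2), and it failed. By (ii), $x^j$ is $(\delta',\varepsilon')$-stationary, and hence $(\delta,\varepsilon)$-stationary. This proves (a).

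Put $H=\max(1/j,2^9a)$. The comparisons which select $w$ have errors at most $H$, so $F(w)\le\min_{i<j}F(x^i)+2H$. By (5.2), both the accepted estimate in (R4) and its error are at most $H$. Hence $F(x^j)\le F(w)+2H$, which proves (b). ■

**THEOREM 2.** *Let the assumptions of Theorem 1 hold and let $\alpha_k\to0$ wp 1. Then wp 1 the sequence $\{F(x^j)\}$ converges and every accumulation point of the feasible sequence $\{x^j\}$ is stationary for (P).*

Proof. Apply Theorem 1 and the Borel–Cantelli lemma to each of the numbers $a=1,\frac12,\frac13,\dots$. Every stage makes at least one observation, so wp 1 the premise $\alpha_k\le a$ holds in all late stages. Thus wp 1, for each of these $a$, statements (a) and (b) hold for all large $j$.

Given $\delta$ and $\varepsilon$, condition (5.1) is met when $a$ is small and $j$ is large. Proposition 1(b) therefore gives the stationarity of the accumulation points. From (b) we get $\limsup_jF(x^j)\le F(x^i)+2^{11}a$ for every $i$ and each of these $a$. Hence $F(x^j)\to\inf_iF(x^i)$. ■

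## 6. Some definite observation schemes

Case (G) contains gradient estimates of the form used in [18, (3.5), (3.6)], provided that they are available on a convex set $\mathscr X$ and their bias tends to zero uniformly. We now give examples of case (V). In the first three, $F(x)=Ef(x,\theta)$, and $f(\cdot,\theta)$ has a Lipschitz constant $\Lambda(\theta)$ on $\mathscr X$, scaled so that $E\Lambda(\theta)^2<1$.

**Example 1 (independent samples).** Take $f_k=f(\cdot,\theta^k)$ with independent draws $\theta^k$, and $e_k=0$. Then $\alpha_k=0$. This is the information used by the finite-difference methods of [18, §6].

**Example 2 (ergodic data).** Let $\theta^1,\theta^2,\dots$ be any stationary ergodic sequence whose terms have the law of $\theta$. At the $k$-th observation draw $i$ uniformly from $\{1,\dots,k\}$ and put $f_k=f(\cdot,\theta^i)$, $e_k=0$. Include the whole data sequence in $\mathscr F_1$. Then

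$$F_k=\frac1k\sum_{i=1}^kf(\cdot,\theta^i).$$

Put $\alpha_k=\sup|F_k-F|$ if $k^{-1}\sum_{i\le k}\Lambda(\theta^i)^2\le1$, and $\alpha_k=\infty$ otherwise. By Birkhoff's theorem, wp 1 the first case holds for large $k$, and $F_k\to F$ on a countable dense subset of $\mathscr X$. The functions $F_k$ are then 1-Lipschitz for large $k$ and $\mathscr X$ is bounded, so $\alpha_k\to0$.

Theorem 2 thus applies without any mixing condition. No rate for $\alpha_k$ could have been specified in advance, since ergodic averages can converge arbitrarily slowly [13].

**Example 3 (the stochastic minimax problem).** Let $f(x,\theta)=\max_{y\in Y}\varphi_0(x,y,\theta)$ with $Y$ compact. Suppose that $\varphi_0$ is $\Lambda(\theta)$-Lipschitz in $x$ and continuous in $y$, and that $|\varphi_0|$ is bounded by an integrable function of $\theta$. For a dense sequence $\{y^i\}\subset Y$ and independent draws $\theta^k$, take
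$$f_k(x)=\max_{i\le k}\varphi_0(x,y^i,\theta^k),\qquad e_k=0 .$$
The functions $F_k$ are 1-Lipschitz and converge to $F$ pointwise, hence uniformly. No modulus of continuity in $y$ has to be known.

**Example 4 (on-line measurements).** Suppose that $\theta$ cannot be reproduced, and each measurement equals $F(y)$ plus independent centred noise of variance at most $\sigma^2$, with $\sigma$ unknown. Let the $k$-th observation use the average of $m_k$ measurements at each of its two points, where $m_k\to\infty$. Then (V) holds with $f_k=F$ and $\alpha_k=\sigma\sqrt{2/m_k}$.

## 7. Limits of possible improvement

We first examine the second inequality in (5.1). Let $g(x)=\|x\|-\frac12$. Consider an arbitrary randomized method which makes at most $N$ observations and returns a point of $X$. Each observation may reveal the values and the generalized gradients of the observed function at two points of $R^n$.

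**THEOREM 3.** *Let $n\ge3$, $0<\delta\le\frac1{20}$, $0<\varepsilon\le\frac1{40}$, and suppose that*
$$\lambda:=\sqrt{\frac{2\ln(16N)}{n-1}}\le\varepsilon .$$
*Suppose that for every exactly observed 1-Lipschitz objective the method returns an $(\varepsilon\delta,\varepsilon)$-stationary point with probability at least $3/4$. Then there are 1-Lipschitz functions $F$ and $\tilde F$ with*
$$\sup|\tilde F-F|\le2^{10}\lambda\,\delta\varepsilon^2$$
*such that, when the method observes $\tilde F$, with probability at least $1/2$ its output is not $(\delta,\varepsilon)$-stationary for $F$.*

Proof. We force the method to the bottom of a narrow valley, and then conceal a way out of it. The concealment uses concentration on the sphere, as in [17], [11].

Write $x=(t,y)\in R\times R^{n-1}$. Put $\mu=4\varepsilon$, $\sigma=\varepsilon\delta$ and $A(t)=|t-2\delta|+3\delta$, so that $\delta\le A(t)-|t|\le5\delta$. For a unit vector $w\in R^{n-1}$ let $s=\langle y,w\rangle$ and $y_\perp=y-sw$. Define

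$$\begin{aligned}\Phi(x)&=\min\{\mu|t|+\tfrac12\|y\|,\ \mu A(t)\}+\mu\|y\|,\\ \Phi_w(x)&=\min\{\mu|t|-2\mu s+\tfrac12\|y_\perp\|,\ \mu A(t)\}+\mu\max\{\|y_\perp\|,\ \min(\|y\|,2\|y\|-4\delta)\}.\end{aligned}$$

Both functions have Lipschitz constants at most $\frac12+5\mu\le1$.

*Step 1. Every $(\sigma,\varepsilon)$-stationary point $x=(t,y)$ for $\Phi$ satisfies $\|x\|\le3\sigma$.*

A generalized gradient of $\Phi$ at $x'=(t',y')$ has the form $\xi=(\mu\vartheta,b)$ with $|\vartheta|\le1$. If $y'\ne0$, then $b=\beta y'/\|y'\|$ with $\beta\ge\mu$. Moreover, $\vartheta=\operatorname{sign}t'$ if $|t'|>2\delta$, and also if $t'\ne0$ and $\|y'\|<2\mu\delta=8\sigma$. Let $x'$ range over $U_\sigma(x)$.

Suppose first that $\|x\|\ge\frac12-\sigma$. Then $\langle\xi,x'\rangle\ge\mu(\|x'\|-4\delta)$, and so
$$\langle\xi,x\rangle\ge\mu(\tfrac12-2\sigma-4\delta)-\sigma\ge\mu/4 .$$
The vector $v=-x/\|x\|$ satisfies $\langle\xi,v\rangle\le-2\varepsilon$ and $\langle\nabla g(x'),v\rangle\le-\frac12$. By Proposition 1(a), $x$ is not $(\sigma,\varepsilon)$-stationary.

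If $\|x\|<\frac12-\sigma$, the constraint does not enter $M_\sigma(x)$. For $\|y\|\ge2\sigma$, the vector $v=(0,-y/\|y\|)$ gives $\langle\xi,v\rangle\le-\mu\sqrt3/2$. For $\|y\|<2\sigma$ and $|t|>\sigma$, the vector $v=(-\operatorname{sign}t,0)$ gives $\langle\xi,v\rangle=-\mu$. Only points with $\|y\|<2\sigma$ and $|t|\le\sigma$ remain.

*Step 2. No point with $\|x\|\le3\sigma$ is $(\delta,\varepsilon)$-stationary for $\Phi_w$.*

The ball $U_\delta(x)$ lies in the open ball of radius $2\delta$ about the origin. There $g<0$, $A(t)=5\delta-t$, and the last term of $\Phi_w$ equals $\mu\|y_\perp\|$. Along the vector $(1,w)$ this term is constant, while both expressions under the first minimum decrease at rate at least $\mu$. Since $\mu/\sqrt2>\varepsilon$, Proposition 1(a) applies.

*Step 3. On the set $K_w=\{x:|s|\le\lambda\|y\|\}$ we have $|\Phi_w-\Phi|\le736\,\lambda\delta\varepsilon^2$.*

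On $K_w$ we have $0\le\|y\|-\|y_\perp\|\le\lambda^2\|y\|$. The last terms of $\Phi$ and $\Phi_w$ coincide for $\|y\|\ge4\delta$. Otherwise they differ by at most $4\mu\lambda^2\delta\le16\lambda\delta\varepsilon^2$.

The expressions which are compared with $\mu A(t)$ differ by at most
$$(2\mu\lambda+\lambda^2/2)\|y\|\le9\varepsilon\lambda\|y\| .$$
If $\|y\|\ge80\varepsilon\delta$, both are at least $\mu|t|+\|y\|/4\ge\mu A(t)$, so the two minima coincide. Otherwise the minima differ by at most $720\lambda\delta\varepsilon^2$.

*Step 4. The choice of $w$.*

Run the method on $\Phi$, and draw $w$ independently and uniformly from the unit sphere of $R^{n-1}$. The spherical cap bound [1] states that $P\{|\langle y,w\rangle|>\lambda\|y\|\}\le2e^{-(n-1)\lambda^2/2}$ for each fixed $y$. So the probability that some observed point lies outside $K_w$ is at most $4Ne^{-(n-1)\lambda^2/2}=1/4$. By Step 1 and Fubini's theorem there is a fixed $w$ such that, with probability at least $1/2$, all observed points lie in $K_w$ and the output has norm at most $3\sigma$.

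For this $w$ put $a=2^{10}\lambda\delta\varepsilon^2$ and

$$F=\Phi_w,\qquad\tilde F=\max\{F-a,\ \min(\Phi,F+a)\}.$$

The function $\tilde F$ is 1-Lipschitz and $|\tilde F-F|\le a$. By Step 3 it coincides with $\Phi$ on a neighborhood of $K_w$. On the event just described, the runs on $\tilde F$ and on $\Phi$ are therefore identical, and Step 2 completes the proof. ■

By Theorem 1 and Lemma 4, our method reaches the accuracy $(\varepsilon\delta,\varepsilon)$ from exact observations with $N$ polynomial in $n$, $1/\delta$ and $1/\varepsilon$. Its output at that stage remains $(\delta,\varepsilon)$-stationary, with probability at least $3/4$, under errors up to $2^{-13}\delta\varepsilon^2/\sqrt n$. Theorem 3 shows that for $n\ge1+2\varepsilon^{-2}\ln(16N)$ this tolerance is optimal up to a factor $C\sqrt{\ln(16N)}$. We make no claim of optimality in lower dimensions, or for methods tuned to a single pair $(\delta,\varepsilon)$.

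Finally, under our assumptions the conclusion of Theorem 2 cannot be strengthened to convergence of the points themselves.

**PROPOSITION 3.** *Let $n=1$ and $g(x)=|x|-\frac12$. Suppose that a method has only stationary accumulation points wp 1 whenever (3.1) and (V) hold with $\alpha_k\to0$. Then for some such observations of $F=0$ its iterates diverge wp 1.*

Proof. Let $z^k$ be the iterate after $k$ observations, and put $c_i=(-1)^i/i$. We take $e_k=0$ and $f_k(x)=c_ix$ for $k_{i-1}<k\le k_i$, where $k_0=0$ and the $k_i$ are chosen inductively.

If the $i$-th block lasted forever, the observations would be admissible for the objective $c_ix$, whose only stationary point is $(-1)^{i+1}/2$. The iterates would converge to this point wp 1. Hence we can choose $k_i>k_{i-1}$ such that
$$P\{|z^{k_i}-(-1)^{i+1}/2|>1/4\}\le2^{-i}.$$
The resulting observations are admissible for $F=0$, since $c_i\to0$. By the Borel–Cantelli lemma, $\{z^k\}$ diverges wp 1. ■

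## References

[1] Ball K. An elementary introduction to modern convex geometry. In: *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.

[2] Berahas A. S., Curtis F. E. and Zebiane L. Gradient sampling for noisy nonsmooth nonconvex optimization. arXiv:2604.00278, 2026.

[3] Buzaglo G. and Kornowski G. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[4] Clarke F. H. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[5] Cutkosky A., Mehta H. and Orabona F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *Proc. ICML*, 2023.

[6] Davis D., Drusvyatskiy D., Kakade S. and Lee J. D. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, **20** (2020), 119–154.

[7] Gilmore P. and Kelley C. T. An implicit filtering algorithm for optimization of functions with many local minima. *SIAM J. Optimization*, **5** (1995), 269–285.

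[8] Goldstein A. A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, **13** (1977), 14–22.

[9] Goldreich O. *Introduction to Property Testing*. Cambridge University Press, 2017.

[10] Grimmer B. and Jia Z. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.

[11] Jin C., Liu L. T., Ge R. and Jordan M. I. On the local minima of the empirical risk. *Proc. NeurIPS*, 2018.

[12] Kornowski G. and Shamir O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Machine Learning Research*, **25** (2024).

[13] Krengel U. On the speed of convergence in the ergodic theorem. *Monatshefte für Mathematik*, **86** (1978), 3–6.

[14] Lepski O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35** (1990), 454–466.

[15] Nemirovsky A. S. and Yudin D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

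[16] Polyak B. T. A general method for solving extremum problems. *Soviet Math. Doklady*, **8** (1967), 593–597.

[17] Risteski A. and Li Y. Algorithms and matching lower bounds for approximately-convex optimization. *Proc. NIPS*, 2016.

[18] Ruszczyński A. Stochastic feasible direction methods for nonsmooth stochastic optimization problems. *Control and Cybernetics*, **9** (1980), No. 4.

[19] Ruszczyński A. Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization. *Optimization Letters*, **14** (2020), 1615–1625.

[20] Tian L. and Royset J. O. Lipschitzian SLLNs for random functions. arXiv:2607.20411, 2026.

[21] Zhang J., Lin H., Jegelka S., Sra S. and Jadbabaie A. Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. ICML*, 2020.
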